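\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\bf Polynomial-Time Learning of Smooth Two-Layer Networks from Multiscale Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data often occur at many scales of magnitude, and it has been proposed that a learner can profit from this by starting with the small examples. We prove that the profit can be the difference between superpolynomial and polynomial complexity. Let the inputs in $\R^n$ have a uniform direction and a power-law magnitude. We learn every two-layer network with $k$ GELU neurons, or similarly smooth ones, and bounded hidden weights from noisy random examples, in time polynomial in $n$, $k$, the output weights and $1/\varepsilon$. The signs are arbitrary, and no separation, conditioning or genericity is assumed. The learner reads only small examples and is accurate at all scales. If the inputs have any fixed finite set of magnitudes, no polynomial statistical query algorithm exists. The result follows from a general theorem: a polynomial of degree $d$ whose partial derivatives span $r$ dimensions is learnable from multiscale examples in time $\mathrm{poly}(2^d,n,r,1/\varepsilon)$. This class contains all depth-three arithmetic circuits with products of logarithmically many factors, for which earlier worst-case algorithms needed queries. For homogeneous polynomials, ordinary Gaussian examples suffice. The algorithm follows the trace of the squared residual through a ladder of low-rank matrices.
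\end{abstract}

\section{Introduction}
\subsection{Background}
A basic problem of learning theory is to learn a two-layer network
\begin{equation}\label{eq:network}
f(x)=\sum_{j=1}^k c_j\,\phi_j(\ip{w_j}{x}+b_j),\qquad x\in\R^n,
\end{equation}
from random examples, in time polynomial in both $n$ and $k$. For Gaussian inputs and positive coefficients $c_j$, this is now possible for several activations \cite{DK,DDWZ,Zheng}. When the signs are mixed, the neurons can cancel each other's low-order moments, and there is strong evidence of hardness \cite{DKKZ,GGJKK,LZZ}. The usual remedies are to assume that the weights are non-degenerate, or to let the learner choose its inputs.

A high-dimensional Gaussian, however, has essentially one magnitude. Asadi \cite{Asadi} argued that real data have many, and that this is a resource for learning. In his model the magnitude of the input follows a power law. The learner uses a ladder of dilations of the target, building on \cite{BEL}, to pass from small, easy examples to large, hard ones. That work treats functions of one variable and proves statistical guarantees.

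Can multiscale data alone make an intractable high-dimensional class tractable, for every target in the class and without queries? We show that they can.

\subsection{Overview of This Paper}
We make one assumption on the data and one on the target.
\begin{enumerate}[(a)]
\item The input is $X=\gamma Z$, where $Z$ is uniform on the sphere of radius $\sqrt n$ and the scale $\gamma$ has a density that is bounded below on a suitable octave. The main example is a density proportional to $\gamma^{-\alpha}$ on $[\gamma_0,1]$. For $n=1$, this is the power-law distribution of \cite{Asadi}.
\item At small scales, the target is close to a polynomial whose partial derivatives span a space of small dimension. This holds for \eqref{eq:network} with smooth activations, whatever the directions of the weights.
\end{enumerate}
Our results are the following, where $A$ bounds the size of the labels.
\begin{enumerate}
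\item {\bf Multiscale Examples Replace Queries.} Every polynomial of degree $d$ whose partial derivatives span at most $r$ dimensions is learnable from noisy multiscale examples in time $(2^dnrA/\varepsilon)^{O(1)}$ (Theorem \ref{thm:main}).
\item {\bf Homogeneous Targets Need One Scale.} For homogeneous polynomials, the same holds with standard Gaussian inputs (Corollary \ref{cor:gauss}). In particular, arbitrary signed sums $\sum_{j\le k}c_j\ip{w_j}{x}^d$ with $d=O(\log n)$ are learnable in polynomial time.
\item {\bf Easy Examples Suffice for Smooth Networks.} Fix a bound on $|w_j|$ and $|b_j|$. Every network \eqref{eq:network} with activations such as GELU, erf or sine is learnable in time $\mathrm{poly}(n,k,A/\varepsilon)$, where $A$ also bounds $\sum_j|c_j|$. The algorithm reads only examples below a small constant scale, and its predictor is accurate at every scale $\gamma\le1$ (Theorem \ref{thm:net}). For comparison, polynomial regression takes time $n^{\Theta(\log(A/\varepsilon))}$ for GELU networks.
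\item {\bf Both Assumptions Matter.} The same networks are hard for statistical query algorithms if $\gamma$ takes finitely many fixed values. General small arithmetic circuits are hard for every law of $\gamma$ (Theorem \ref{thm:lower}). Our learner is a statistical query algorithm, so these are unconditional separations within that model.
\end{enumerate}

The role of the scales is to make the target homogeneous. It is then described by a symmetric tensor $T$ of order $d$, all of whose flattenings have low rank. We can estimate $\ip{T}{P}$ for any succinctly described unit tensor $P$. The difficulty is to find one for which the answer is not of order $n^{-d/2}$.

To that end, we regard the square of the residual as a matrix $M_d$ with about $n^d$ rows, and take successive partial traces $M_{d-1},\dots,M_0$. The number $M_0$ is essentially a mean squared error, so it is positive. Every $M_t$ has low rank. The matrices are not positive semidefinite, so the range of $M_{t-1}$ need not reveal the range of $M_t$. It does, however, lead to a part of $M_t$ that carries the whole trace. We climb this \emph{trace ladder} from $M_0$ to $M_d$, keeping only that part, and arrive at a tensor correlated with the residual. The errors of the rungs add up, and no condition number appears.

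\subsection{Further Related Work}
The dimension of the space of partial derivatives was introduced as a complexity measure by Nisan and Wigderson \cite{NW}. Its connection to learning with membership queries is developed in \cite{BBBKV,KS}. In particular, \cite{KS} learns depth-three circuits in time polynomial in their size and in $2^d$. Reconstruction algorithms for related classes, including noise-tolerant ones, work under non-degeneracy conditions \cite{GKS,CGKMS}. Chen and Meka \cite{CM} learn non-degenerate polynomials of a constant number of linear forms from Gaussian examples.

Two earlier ideas are closest to our method. Andoni, Panigrahy, Valiant and Zhang \cite{APVZ} learn polynomials that are sparse in a \emph{known} basis, by using the square of the function to grow a monomial one variable at a time. Liu and Li \cite{LL} and Diakonikolas and Kane \cite{DK} handle large moment tensors through nested low-dimensional subspaces, relying on \emph{positive} weights to show that no component is lost. We use such subspaces, with conservation of the trace in place of positivity. A few negative weights in ReLU networks are treated in \cite{FewNeg}. We also use length-squared sampling \cite{FKV} and a standard alternating sweep for tensor trains \cite{HRS}.

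Several input distributions are known to help in learning juntas \cite{AM}, and the role of the input norm in single-index models is studied in \cite{JKMS}. Our lower bound follows the moment-matching approach of \cite{DKS,DPLB}.

\subsection{Organization of This Paper}
Section \ref{sec:prelim} collects definitions and tools. Section \ref{sec:hom} converts multiscale examples into Gaussian examples of a homogeneous polynomial. The algorithm is described in Section \ref{sec:alg} and analyzed in Section \ref{sec:analysis}. Section \ref{sec:net} applies it to networks, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $C$ denotes absolute constants that may change from line to line, and $d,r\ge1$. A \emph{form} is a homogeneous polynomial, and $p_a$ is the homogeneous part of degree $a$ of a polynomial or power series $p$. Running times count operations on real numbers, with elementary functions, Gaussian sampling and singular value decompositions available.

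\begin{definition}[Multiscale Examples]
Let $Z$ be uniform on the sphere of radius $\sqrt n$ in $\R^n$, and let $\gamma>0$ be independent of $Z$, with a known density $q$. A multiscale example of $f$ is a pair $(X,Y)$ with
\[
X=\gamma Z,\qquad \E[Y|X]=f(X),\qquad \Var(Y|X)=\sigma^2,
\]
where $\sigma\ge0$ is an unknown constant.
\end{definition}

\begin{definition}[Derivative Dimension]
For a polynomial $p$, let $\dim\partial p$ be the dimension of the span of its partial derivatives of all orders, including $p$ itself.
\end{definition}

\begin{example}\label{ex:dim}\rm
If $p=\sum_{j\le k}g_j(\ip{w_j}{x})$ with univariate $g_j$ of degree at most $d$, then $\dim\partial p\le k(d+1)$. If $p$ is a depth-three circuit, that is, a sum of $k$ products of at most $d$ affine functions, then its derivatives are spanned by subproducts, so $\dim\partial p\le k2^d$. This includes $k$-sparse polynomials in any unknown basis. A sum of $k$ polynomials of degree $d$, each in its own $m$ linear forms, has $\dim\partial p\le k2^{m+d}$.
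\end{example}

\begin{definition}[Train Rank]
The flattening of $U\in(\R^N)^{\otimes m}$ at cut $t$ is the matrix whose rows are given by the first $t$ indices and whose columns are given by the others. The train rank of $U$ is the largest rank of these matrices.
\end{definition}

A tensor has train rank at most $w$ exactly when it can be written as a \emph{train}
\[
U(i_1,\dots,i_m)=U_1(i_1)U_2(i_2)\cdots U_m(i_m),
\]
a product of matrices with at most $w$ rows and columns. The following operations on trains take time polynomial in $m$, $N$ and $w$ \cite{Ose,Sch}: sums, tensor products, inner products, fixing indices, reversing the order of the indices, exchanging two adjacent indices, and finding orthonormal bases, again as trains, for the row spaces of the flattenings. By fixing one index at a time, one can also sample $(i_1,\dots,i_m)$ with probability proportional to $U(i_1,\dots,i_m)^2$.

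To \emph{contract} two indices is to set them equal and sum. We write $U^{(j)}$ for $U$ with the pairs of positions $(i,m+1-i)$, $1\le i\le j$, contracted. If $U$ is symmetric, any $j$ disjoint pairs give the same result. We write $\pi U$ for $U$ with its positions permuted by $\pi$.

\begin{lemma}[Contraction]\label{lem:contract}
Suppose that $U$ has rank at most $w$ at some cut. Contract any number of disjoint pairs, each with one position on either side of the cut. The result has norm at most $\sqrt w\,\|U\|$.
\end{lemma}
\begin{proof}
Take a singular value decomposition $U=\sum_{l\le w}s_l\,a_l\otimes b_l$. By the Cauchy--Schwarz inequality, the contraction of $a_l\otimes b_l$ has norm at most $1$, and $\sum_l s_l\le\sqrt w\,\|U\|$.
\end{proof}

Below, ``the top $w$ left singular vectors'' means all of them if the matrix has fewer than $w$ rows.

\begin{lemma}[Truncation]\label{lem:trunc}
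Let $B$ have rank at most $w$, and let $\Pi$ project onto the top $w$ left singular vectors of $\hat B$. Then $\|B-\Pi B\|\le2\|B-\hat B\|$.
\end{lemma}
\begin{proof}
The matrix $\Pi\hat B$ is a best approximation of $\hat B$ of rank at most $w$, so $\|\hat B-\Pi\hat B\|\le\|\hat B-B\|$. Now use the triangle inequality.
\end{proof}

\begin{lemma}[Gaussian Identities]\label{lem:gauss}
Let $\xi,\xi'$ be independent standard Gaussian vectors in $\R^N$, and let $z=\xi+\mathrm{i}\xi'$. Let $S$ be a symmetric tensor of order $D$, and let $V$ be any tensor of order $m=D-2j$. Then
\begin{align}
\E|\ip{V}{z^{\otimes m}}|^2&\le 2^m m!\,\|V\|^2,\label{eq:g1}\\
\E\big[\ip{S}{\xi^{\otimes D}}\ip{V}{z^{\otimes m}}\big]&=\frac{D!}{2^jj!}\,\ip{S^{(j)}}{V},\label{eq:g2}\\
\ip{S}{\xi^{\otimes D}}&=\sum_{l\le D/2}\frac{D!}{2^l\,l!\,(D-2l)!}\,\E_{\xi'}\ip{S^{(l)}}{z^{\otimes(D-2l)}}.\label{eq:g3}
\end{align}
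\end{lemma}
\begin{proof}
The first two statements follow from Wick's formula, since $\E z_az_b=0$, $\E z_a\bar z_b=2\delta_{ab}$ and $\E z_a\xi_b=\delta_{ab}$. In \eqref{eq:g2}, every $z$ must be paired with a $\xi$, and there are $(2j-1)!!\,D!/(2j)!$ such pairings. By linearity, it suffices to check \eqref{eq:g3} for $S=v^{\otimes D}$ with $|v|=1$. In that case it is the expansion of $x^D$ in the Hermite polynomials $\mathrm{He}_m(x)=\E(x+\mathrm{i}\xi'_1)^m$.
\end{proof}

\section{Homogenization from Multiscale Data}\label{sec:hom}
In this section, $\gamma$ is uniform on $[1/2,1]$. Since $p(\gamma Z)=\sum_a\gamma^ap_a(Z)$, weighting the examples by their scale separates the homogeneous parts of $p$. The same applies to $p^2$.

Let $e_0,\dots,e_{2d}$ be the orthonormal Legendre polynomials for the law of $\gamma$, and let $e_{j,a}$ be the coefficient of $\gamma^a$ in $e_j$. The three-term recurrence gives $|e_{j,a}|\le C^d$. Hence the polynomials $L_a:=\sum_je_{j,a}e_j$ satisfy
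\begin{equation}\label{eq:dual}
\E[L_a(\gamma)\gamma^b]=\delta_{ab},\qquad \sup_{[1/2,1]}|L_a|\le C^d\qquad(0\le a,b\le2d).
\end{equation}
Let $p$ have degree at most $d$. With $\lambda:=\sqrt{n/(n+d)}$, define a form of degree $d$ on $\R\times\R^n$ by
\[
F(x_0,x):=\sum_{a=0}^d\big(x_0/\sqrt d\,\big)^{d-a}p_a(\lambda x).
\]
Given an example $(\gamma Z,Y)$, draw an independent standard Gaussian vector $(\xi_0,g)\in\R\times\R^n$. Put
\[
u:=\xi_0/\sqrt d,\qquad \chi:=|g|/\sqrt{n+d},\qquad \xi:=(\xi_0,\,|g|Z/\sqrt n).
\]
For an estimate $\hat\sigma^2\in[0,1]$ of the noise variance, define
\[
Y_1:=Y\sum_{a=0}^dL_a(\gamma)u^{d-a}\chi^a,\qquad
Y_2:=(Y^2-\hat\sigma^2)\sum_{a=0}^{2d}L_a(\gamma)u^{2d-a}\chi^a.
\]

\begin{proposition}[Homogenization]\label{prop:hom}
Assume that $\|Y\|_4\le1$ and $\|f(X)-p(X)\|_4\le\delta\le1$. Then:
\begin{enumerate}[(a)]
\item $\dim\partial F\le(d+1)^2\dim\partial p$.
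\item The vector $\xi$ is standard Gaussian, and for $\ell=1,2$,
\[
\|Y_\ell\|_2\le C^d,\qquad \big\|\E[Y_\ell|\xi]-F(\xi)^\ell\big\|_2\le C^d\big(\delta+|\hat\sigma^2-\sigma^2|\big).
\]
\item The number $\E[L_0(\gamma)Y^2]-\E[L_0(\gamma)Y]^2$ is within $C^d\delta$ of $\sigma^2$.
\item For every form $\hat F$ of degree $d$, the polynomial $h(x):=\hat F(\sqrt d,x/\lambda)$ satisfies
\[
\sum_{a=0}^d\|h_a(Z)-p_a(Z)\|_2\le C^d\|\hat F(\xi)-F(\xi)\|_2.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
A derivative of $p_a$ is a homogeneous part of a derivative of $p$. These parts span at most $(d+1)\dim\partial p$ dimensions. After rescaling by $\lambda$, their products with $1,x_0,\dots,x_0^d$ span all derivatives of $F$. This proves (a).

For $0\le m\le2d$, the moments
\[
\E u^{2m}=\prod_{i=0}^{m-1}\frac{2i+1}{d},\qquad \E\chi^{2m}=\prod_{i=0}^{m-1}\frac{n+2i}{n+d}
\]
lie in $[C^{-d},C^d]$, because the $i$th factors lie between $\min\{1,(i+1)/(d+1)\}$ and $4$. The vector $\xi$ is standard Gaussian by polar decomposition, and it carries the same information as $(u,\chi,Z)$. Moreover,
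\[
F(\xi)^\ell=\sum_{a=0}^{\ell d}u^{\ell d-a}\chi^a\,(p^\ell)_a(Z).
\]
We have $\|f(X)\|_4\le1$, and therefore $\|f(X)^2-p(X)^2\|_2\le3\delta$. By \eqref{eq:dual}, the variables $\E[L_a(\gamma)Y|Z]$ and $\E[L_a(\gamma)(Y^2-\sigma^2)|Z]$ are within $C^d\delta$ in $L^2$ of $p_a(Z)$ and $(p^2)_a(Z)$, respectively. Since $u$ and $\chi$ are independent of each other and of the example, (b) follows. The case $a=0$ gives (c), since $(p^2)_0=p_0^2$ and $|p_0|\le C^d$.

For (d), write $\hat F(\xi)-F(\xi)=\sum_au^{d-a}\chi^a(h_a-p_a)(Z)$. The density of $u$ is at least $C^{-d}$ on $[1/2,1]$. Fix $\chi$ and $Z$, and extract the coefficient of $u^{d-a}$ by \eqref{eq:dual}. This gives
\[
\chi^{2a}(h_a-p_a)(Z)^2\le C^d\,\E\big[(\hat F(\xi)-F(\xi))^2\,\big|\,\chi,Z\big].
\]
Take expectations and use $\E\chi^{2a}\ge C^{-d}$.
\end{proof}

\section{The Proposed Learning Algorithm}\label{sec:alg}
We now fix a form $F$ of degree $d$ on $\R^N$ with $\dim\partial F\le r$.

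\begin{definition}[Accurate Triples]
A random triple $(\xi,Y_1,Y_2)$ is $\delta$-accurate for $F$, where $\delta\le1$, if $\xi$ is standard Gaussian and, for $\ell=1,2$,
\[
\|Y_\ell\|_2\le1,\qquad\|\E[Y_\ell|\xi]-F(\xi)^\ell\|_2\le\delta.
\]
\end{definition}

The algorithm receives independent copies of such a triple. Write $F(x)=\ip{T}{x^{\otimes d}}/\sqrt{d!}$ with $T$ symmetric. The rows of the flattening of $T$ at cut $t$ correspond to the derivatives of $F$ of order $t$, so $T$ has train rank at most $r$. By Wick's formula, $d!\,\E F(\xi)^2$ is a sum of terms $\|T^{(j)}\|^2$, of which $d!$ have $j=0$. Hence $\|T\|\le\|F(\xi)\|_2\le2$.

The algorithm keeps a hypothesis $H$ of train rank at most $r$, which need not be symmetric. Let $G:=T-H$ be the residual. For a set $I\subset\{1,\dots,2d\}$, let $i_I$ list the indices with positions in $I$, in increasing order of position.

\begin{definition}[Trace Ladder]
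Define the tensor
\begin{equation}\label{eq:S}
S(i_1,\dots,i_{2d}):=\binom{2d}{d}^{-1}\sum_{|I|=d}G(i_I)\,G(i_{I^c}).
\end{equation}
For $0\le t\le d$, the $t$th rung of the trace ladder is the $N^t\times N^t$ matrix
\[
M_t(a_1,\dots,a_t;\,b_1,\dots,b_t):=\sum_{c_{t+1},\dots,c_d}S(a_1,\dots,a_t,c_{t+1},\dots,c_d,c_d,\dots,c_{t+1},b_t,\dots,b_1).
\]
\end{definition}

Thus $M_0$ is a number, and each rung is a partial trace of the next:
\begin{equation}\label{eq:partial}
M_{t-1}(a;b)=\sum_{c=1}^NM_t(a,c;\,b,c).
\end{equation}
Given an accuracy $\eta\in(0,1]$, set
\[
R:=4^{d+1}r^2,\qquad\theta:=\frac{2^{-d}\eta^2}{16R}.
\]
The algorithm starts from $H=0$ and repeats the following round at most $\lceil16/\theta^2\rceil+1$ times.
\begin{enumerate}
\item {\bf Climb.} Let $\U_0=\R$. For $t=1,\dots,d$, let $B_t$ be the compression of $M_t$ to $\U_{t-1}\otimes\R^N$. Estimate $B_t$ within $\theta/(d\sqrt N)$ in Frobenius norm. Let $\U_t\subset\U_{t-1}\otimes\R^N$ be spanned by the top $R$ left singular vectors of the estimate, and keep these vectors as its basis.

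\item {\bf Collect probes.} For each basis vector $u$ of $\U_d$ and each $I$ with $|I|=d$, form $u\otimes u^{\mathrm{rev}}$, where $u^{\mathrm{rev}}$ is $u$ with its indices reversed. View it as a matrix $W_{u,I}$ with rows indexed by $i_{I^c}$ and columns by $i_I$. Draw $\lceil\theta^{-4}\rceil$ rows independently, with probabilities equal to their squared norms. Also take the nonzero tensors $H-\pi H$, where $\pi$ is an adjacent transposition. All these tensors, normalized to norm one, are the \emph{probes}.

\item {\bf Test.} Estimate $\ip{G}{P}$ within $\theta/8$ for each probe $P$. If every estimate is below $3\theta/4$ in absolute value, stop and output $H$. Otherwise, choose a probe whose estimate $\hat a$ has $|\hat a|\ge3\theta/4$, and put $H':=H+\hat aP$.

\item {\bf Compress.} If $H'=0$, set $H=0$. Otherwise, let $\V_t$ be the row space of $H'$ at cut $t$, and let $\U'_0=\R$. For $t=1,\dots,d$, let $B'_t$ be the projection of $T$ onto $(\U'_{t-1}\otimes\R^N)\otimes\V_t$, viewed as a matrix. Estimate it within $\theta/(7d)$, and let $\U'_t$ be spanned by the top $r$ left singular vectors of the estimate. The new $H$ is the projection of the estimate of $B'_d$ onto $\U'_d$.
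\end{enumerate}

Because the subspaces are nested, their basis vectors are trains, with matrices of size at most $R$ in Step 1 and at most $r$ in Step 4. A row of $W_{u,I}$ is obtained by fixing indices of a train. So every tensor that the algorithm stores is a train of polynomial size, and the new $H$ has train rank at most $r$.

\section{Analysis of the Learning Algorithm}\label{sec:analysis}
Subsection \ref{sec:est} shows that the estimates can be obtained from the data. Subsection \ref{sec:ladder} shows that a large residual always yields a useful probe. Subsection \ref{sec:guar} derives the learning guarantees.

\subsection{Estimating the Rungs}\label{sec:est}
\begin{lemma}[Estimation]\label{lem:est}
Let $H$ have train rank at most $r$ and $\|H\|\le4$. Let $P$ be a unit train of order $d$, and let $u,v$ be unit trains of order $t$. If $\delta\le\tau/(C^dr)$, then $\ip{T}{P}$ and $\ip{u}{M_tv}$ can be estimated within $\tau$, with probability $1-\beta$, in time polynomial in $2^d$, $N$, $1/\tau$, $\log(1/\beta)$ and the sizes of the trains.
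\end{lemma}
\begin{proof}
Let $T_1:=T$, and let $T_2$ be the symmetrization of $T\otimes T$. For $\ell\in\{1,2\}$, $D=\ell d$ and a tensor $V$ of order $m=D-2j$, put
\[
W:=\frac{(d!)^{\ell/2}\,2^jj!}{D!}\,\mathrm{Re}\,\ip{V}{z^{\otimes m}},
\]
where $z=\xi+\mathrm{i}\xi'$ and the learner draws $\xi'$. By \eqref{eq:g2}, $\E[F(\xi)^\ell W]=\ip{T_\ell^{(j)}}{V}$. Since $(d!)^\ell\le D!$ and $(j!)^2m!\le D!$, inequality \eqref{eq:g1} gives $\|W\|_2\le2^d\|V\|$. Therefore
\[
\big|\E[Y_\ell W]-\ip{T_\ell^{(j)}}{V}\big|\le2^d\delta\|V\|.
\]
Gaussian hypercontractivity gives $\|W\|_4\le6^d\|V\|$, so $\|Y_\ell W\|_{4/3}\le6^d\|V\|$. Clipping $Y_\ell W$ to $[-\Lambda,\Lambda]$ changes its mean by at most $(6^d\|V\|)^{4/3}\Lambda^{-1/3}$, and Hoeffding's inequality applies to the clipped variable. We can thus estimate $\ip{T_\ell^{(j)}}{V}$ whenever $\|V\|\le4\sqrt r$ and $\ip{V}{z^{\otimes m}}$ can be computed efficiently. This covers $\ip{T}{P}$.

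Now substitute $G=T-H$ in \eqref{eq:S} and expand $\ip{u}{M_tv}$. Since $T$ is symmetric, the terms with two copies of $T$ average to $\ip{T_2^{(d-t)}}{u\otimes v^{\mathrm{rev}}}$, which we can estimate.

Consider a term with $T$ on $I$ and $H$ on $I^c$; the opposite placement is the same with $I$ and $I^c$ exchanged. The term equals $\ip{T^{(j)}}{V}$, where $j$ is the number of contracted pairs inside $I$, and $V$ is obtained as follows. First contract the pairs inside $I^c$. They all cross one cut of $H$, so the result has norm at most $4\sqrt r$ by Lemma \ref{lem:contract}. Then contract with $u\otimes v^{\mathrm{rev}}$ along the shared positions. By the Cauchy--Schwarz inequality, this does not increase the norm. A pair with one position in $I$ and one in $I^c$ only renames an index. Hence $\|V\|\le4\sqrt r$.

To compute $\ip{V}{z^{\otimes(d-2j)}}$, process the positions $i$ and $2d+1-i$ together, for $i=1,\dots,d$. This reads $u$ and $v$ from the left, and $H$ from both ends. At most four matrix indices are open at any time, so the cost is polynomial. A term with two copies of $H$ is computed exactly in the same way, with at most six open indices. There are at most $4^d$ sets $I$.
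\end{proof}

\subsection{Climbing the Trace Ladder}\label{sec:ladder}
Throughout this subsection, $G$ has train rank at most $2r$ and $\|G\|\le2$.

\begin{lemma}[Low Rank]\label{lem:rank}
Every $M_t$ has rank at most $R$.
\end{lemma}
\begin{proof}
In each term of \eqref{eq:S}, cut $t$ divides each copy of $G$ at one of its own cuts. So $S$ has rank at most $4^d(2r)^2=R$ at cut $t$. The matrix $M_t$ is obtained from this flattening by applying one linear map to all of its rows.
\end{proof}

For symmetric $G$, the number $M_0$ is an average of squares. A contraction can magnify a small asymmetry by a factor as large as $N^{d/4}$ in general. The next lemma shows that low train rank prevents this.

\begin{lemma}[Positivity]\label{lem:pos}
If $\|\pi G-G\|\le s$ for every permutation $\pi$, then
\[
M_0\ge2^{-d}\|G\|^2-18rs.
\]
\end{lemma}
\begin{proof}
Put $w:=2r$ and fix $I$. Suppose that $j$ of the pairs $\{i,2d+1-i\}$ lie inside $I$. Since $|I|=d$, exactly $j$ lie inside $I^c$. Contracting these pairs in the two copies of $G$ gives tensors $G_1$ and $G_2$ of order $d-2j$. The contribution of $I$ is $\ip{G_1}{\pi G_2}$ for some permutation $\pi$.

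Let $c:=|I\cap\{1,\dots,d\}|$. The pairs contracted in $G_1$ all cross cut $c$ of $G$. Hence $G_1=(\pi'G)^{(j)}$ for a permutation $\pi'$ that preserves the two sides of this cut. The tensor $\pi'G-G$ has rank at most $2w$ at cut $c$, and $j\le c\le d-j$. Lemma \ref{lem:contract} gives
\[
\|G_1-G^{(j)}\|\le\sqrt{2w}\,s,
\]
and the same holds for $G_2$.

Next, extend $\pi$ to $d$ positions by fixing the first $j$ and the last $j$. Then $\pi G-G$ has rank at most $2w$ at cut $j$, so $\|\pi(G^{(j)})-G^{(j)}\|\le\sqrt{2w}\,s$. It follows that $\|\pi G_2-G^{(j)}\|\le2\sqrt{2w}\,s$. By Lemma \ref{lem:contract} again, $G_2$ and $G^{(j)}$ have norm at most $2\sqrt w$. Therefore
\[
\ip{G_1}{\pi G_2}\ge\|G^{(j)}\|^2-6\sqrt2\,ws\ge\|G^{(j)}\|^2-18rs.
\]
Finally, average over $I$. Of the $\binom{2d}{d}\le4^d$ sets, $2^d$ have $j=0$.
\end{proof}

\begin{proposition}[Finding a Probe]\label{prop:probe}
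Suppose that $\|G\|\ge\eta$ and that the estimates in Step 1 are accurate. With probability at least $1-\exp(-\theta^{-2})$, some probe satisfies $|\ip{G}{P}|\ge\theta$.
\end{proposition}
\begin{proof}
Let $\pi$ be an adjacent transposition and $\Delta:=H-\pi H$. Then $\ip{T}{\Delta}=0$ and $\ip{H}{\Delta}=\|\Delta\|^2/2$. If $\|\Delta\|\ge2\theta$, the probe $\Delta/\|\Delta\|$ has the required property.

We may therefore assume that $\|H-\pi H\|<2\theta$ for all adjacent transpositions. Every permutation is a product of at most $d^2/2$ of them, and $T$ is symmetric. So Lemma \ref{lem:pos} applies with $s=d^2\theta$. Since $R\ge16d^2r^2$, it gives
\[
M_0\ge16R\theta-18rd^2\theta\ge14R\theta.
\]
Let $\Pi_t$ be the orthogonal projection onto $\U_t$. By \eqref{eq:partial},
\[
\tr B_t=\tr(\Pi_{t-1}M_{t-1}).
\]
The matrix $B_t$ has at most $RN$ rows, and its rank is at most $R$ by Lemma \ref{lem:rank}. Also, $\tr(\Pi_tM_t)=\tr(\Pi_tB_t)$. Hence Lemma \ref{lem:trunc} yields
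\[
\big|\tr(\Pi_tM_t)-\tr(\Pi_{t-1}M_{t-1})\big|\le\sqrt{RN}\,\|B_t-\Pi_tB_t\|\le\frac{2\sqrt R\,\theta}{d}.
\]
Summing over $t$, we obtain $\tr(\Pi_dM_d)\ge12R\theta$. Since $\dim\U_d\le R$, some basis vector $u$ has $\ip{u}{M_du}\ge12\theta$.

Regard $G$ as a vector. By \eqref{eq:S}, $\ip{u}{M_du}$ is the average over $I$ of $\ip{G}{W_{u,I}G}$. So $\|W_{u,I}G\|\ge6\theta$ for some $I$. The squared norms of the rows of $W_{u,I}$ sum to one, and a probe $P$ drawn from these rows satisfies
\[
\E\ip{G}{P}^2=\|W_{u,I}G\|^2\ge36\theta^2.
\]
Since $\ip{G}{P}^2\le4$, we have $|\ip{G}{P}|\ge\theta$ with probability at least $\theta^2$. There are $\lceil\theta^{-4}\rceil$ independent draws.
\end{proof}

\subsection{Learning Guarantees}\label{sec:guar}
Adding a probe raises the rank of the hypothesis, which would weaken Proposition \ref{prop:probe} in the next round. Step 4 restores the rank at almost no cost in error.

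\begin{lemma}[Compression]\label{lem:compress}
If the estimates in Step 4 are accurate, the new hypothesis satisfies
\[
\|T-H\|^2\le\|T-H'\|^2+\theta^2/8.
\]
\end{lemma}
\begin{proof}
Assume that $H'\ne0$, and put $\zeta:=\theta/(7d)$. Let $E_t$ be the squared norm of the projection of $T$ onto $\U'_t\otimes\V_t$. The space $\V_0$ is spanned by $H'$, so $E_0\ge\|T\|^2-\|T-H'\|^2$. Since $\V_{t-1}\subset\R^N\otimes\V_t$, we have $\|B'_t\|^2\ge E_{t-1}$. The matrix $B'_t$ is a compression of a flattening of $T$, so its rank is at most $r$. Lemma \ref{lem:trunc} gives
\[
E_t\ge\|B'_t\|^2-4\zeta^2\ge E_{t-1}-4\zeta^2.
\]
Finally, $\V_d=\R$, and $H\in\U'_d$ is within $\zeta$ of the projection of $T$ onto $\U'_d$. Thus
\[
\|T-H\|^2\le\|T\|^2-E_d+\zeta^2\le\|T-H'\|^2+(4d+1)\zeta^2,
\]
and $(4d+1)\zeta^2\le\theta^2/8$.
\end{proof}

\begin{theorem}\label{thm:forms}
Let $F$ be a form of degree $d$ on $\R^N$ with $\dim\partial F\le r$. Let $0<\varepsilon\le1$ and $K:=2^dNr/\varepsilon$. Given $K^{-C}$-accurate triples, an algorithm running in time $K^C$ outputs an arithmetic circuit for a form $\hat F$ of degree $d$ such that $\|\hat F(\xi)-F(\xi)\|_2\le\varepsilon$ with probability at least $0.95$.
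\end{theorem}
\begin{proof}
Put $\kappa:=(d+1)3^d\sqrt{2r}$, and run the algorithm of Section \ref{sec:alg} with $\eta:=\varepsilon/(20\kappa)$. It requests $K^{O(1)}$ scalar estimates, each with accuracy $K^{-O(1)}$. We obtain them from Lemma \ref{lem:est} with fresh samples and total failure probability at most $0.01$.

Suppose that $\|G\|\le2$ at the start of a round, so that $\|H\|\le4$. Suppose also that the estimates are accurate and the algorithm does not stop. Then $a:=\ip{G}{P}$ has $|a|\ge5\theta/8$, and
\[
\|T-H'\|^2=\|G\|^2-a^2+(a-\hat a)^2\le\|G\|^2-3\theta^2/8.
\]
By Lemma \ref{lem:compress}, the round lowers $\|G\|^2$ by at least $\theta^2/4$. Initially $\|G\|=\|T\|\le2$. So this bound persists, and the algorithm stops within the allotted number of rounds. When it stops, every probe has $|\ip{G}{P}|<\theta$. By Proposition \ref{prop:probe} and a union bound over the rounds, using $\theta\le1/512$, the output satisfies $\|T-H\|<\eta$ with probability at least $0.98$.

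It remains to construct $\hat F$. For a tensor $U$ of order $d$, define
\[
\Psi_U(\xi,\xi'):=\mathrm{Re}\sum_{j\le d/2}\frac{\sqrt{d!}}{2^jj!\,(d-2j)!}\,\ip{U^{(j)}}{z^{\otimes(d-2j)}}.
\]
By \eqref{eq:g3}, $\E_{\xi'}\Psi_T=F(\xi)$. Since $d!\le3^d(j!)^2(d-2j)!$, inequality \eqref{eq:g1} and Lemma \ref{lem:contract} give $\|\Psi_U\|_2\le\kappa\|U\|$ whenever $U$ has train rank at most $2r$. The function $\Psi_H$ is computed in polynomial time by reading $H$ from both ends.

Draw $J:=\lceil(80\kappa/\varepsilon)^2\rceil$ independent copies of $\xi'$, and let $\bar\Psi(\xi)$ be the average of $\Psi_H(\xi,\xi')$ over them. The expectation of $\|\bar\Psi(\xi)-F(\xi)\|_2^2$ over these draws is at most
\[
\|\Psi_{T-H}\|_2^2+\|\Psi_H\|_2^2/J\le\kappa^2\eta^2+16\kappa^2/J\le\varepsilon^2/200.
\]
By Markov's inequality, $\|\bar\Psi(\xi)-F(\xi)\|_2\le\varepsilon$ with probability at least $0.99$.

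The polynomial $\bar\Psi$ is a sum of forms $\bar\Psi_{d-2j}$, which can be computed by interpolation along rays. Put
\[
\hat F(x):=\sum_{j\le d/2}\frac{\E|\xi|^{2d-2j}}{\E|\xi|^{2d}}\,|x|^{2j}\,\bar\Psi_{d-2j}(x).
\]
This is the orthogonal projection of $\bar\Psi$, in Gaussian $L^2$, onto the functions of the form $|x|^dg(x/|x|)$. That subspace contains $F$, so the error does not increase.
\end{proof}

\begin{corollary}\label{cor:gauss}
Let $F$ be as in Theorem \ref{thm:forms}. Suppose that $\xi$ is standard Gaussian, $\E[Y|\xi]=F(\xi)$, $\|Y\|_4\le A$, and $\Var(Y|\xi)=\sigma^2$ is a known constant. Then $F$ can be learned from examples $(\xi,Y)$ to $L^2$ error $\varepsilon\le A$ in time $(2^dNrA/\varepsilon)^{O(1)}$.
\end{corollary}
\begin{proof}
The triple $(\xi,Y/A,(Y^2-\sigma^2)/A^2)$ is $0$-accurate for $F/A$. Here $\E(Y^2-\sigma^2)^2\le\E Y^4$ because $\sigma^2\le\E Y^2$.
\end{proof}

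We can now state the main result for multiscale data. It allows the target to be only approximately polynomial.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Let $p$ be a polynomial on $\R^n$ of degree at most $d$, with $\dim\partial p\le r$. Let $0<\varepsilon\le A$ and $K:=2^dnrA/\varepsilon$. Suppose that the multiscale examples of $f$ satisfy, for every fixed $\gamma\in[1/2,1]$,
\[
q(\gamma)\ge q_0,\qquad\E[Y^4|\gamma]\le A^4,\qquad\|f(\gamma Z)-p(\gamma Z)\|_4\le AK^{-C_0}.
\]
Then an algorithm running in time $K^{C_0}/q_0$ outputs an arithmetic circuit for a polynomial $h$ of degree at most $d$ such that, with probability at least $0.9$,
\[
\sum_{a=0}^d\|h_a(Z)-p_a(Z)\|_2\le\varepsilon.
\]
In particular, $\|h(\gamma Z)-p(\gamma Z)\|_2\le\varepsilon$ for every $\gamma\in[0,1]$.
\end{theorem}
\begin{proof}
Divide the labels by $A$. Keep an example with probability $q_0/q(\gamma)$ if $\gamma\in[1/2,1]$, and discard it otherwise. An example is kept with probability $q_0/2$, and the kept scales are uniform on $[1/2,1]$. Estimate $\sigma^2$ by Proposition \ref{prop:hom}(c), and form the triples of Section \ref{sec:hom}. Divide $Y_1$ and $F$ by $C^d$, and $Y_2$ by $C^{2d}$.

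Apply Theorem \ref{thm:forms} with $N=n+1$, derivative dimension $(d+1)^2r$ and accuracy $C^{-2d}\varepsilon/A$. Its parameter is $K^{O(1)}$. By Proposition \ref{prop:hom}(b), the triples are accurate enough if $C_0$ is large. Proposition \ref{prop:hom}(d) converts the output into $h$.
\end{proof}

\begin{remark}\rm
The data enter only through means of clipped functions of single examples, so the learner is a statistical query algorithm in the sense of \cite{Kearns}. The law of $\gamma$ enters only through \eqref{eq:dual}. By Lagrange interpolation, $2d+1$ equally spaced scales in $[1/2,1]$ would serve as well.
\end{remark}

\section{Learning Smooth Networks from Small Examples}\label{sec:net}
\begin{definition}[Regular Activation]
A function $\phi:\R\to\R$ is $L$-regular if it extends to an entire function with
\[
|\phi(z)|\le L\exp\big(L|z|+L(\mathrm{Im}\,z)^2\big).
\]
\end{definition}

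\begin{example}\rm
The standard Gaussian distribution function satisfies $|\Phi(z)|\le e^{(\mathrm{Im}\,z)^2/2}$, so the GELU activation $z\Phi(z)$ is $1$-regular. The functions $\mathrm{erf}$, $\sin$ and $\exp$ are regular, as is the convolution of any Lipschitz function with a Gaussian.
\end{example}

The Taylor series of a GELU network need not converge rapidly at scale one. We therefore learn a dilation of the network, for which it does, and return to the large scales by analytic continuation in $\gamma$.

\begin{theorem}\label{thm:net}
For all $L,B\ge1$, there are constants $\gamma_*\in(0,1)$ and $C_*$ with the following property. Let $f$ be any network \eqref{eq:network} with unknown $L$-regular activations and
\[
|w_j|\le B,\qquad|b_j|\le B,\qquad\sum_j|c_j|\le A.
\]
Suppose that $\E[(Y-f(X))^4|X]\le A^4$ and that $q\ge q_0$ on $[\gamma_*/2,\gamma_*]$. For $0<\varepsilon\le A$, an algorithm running in time $(2nkA/\varepsilon)^{C_*}/q_0$ outputs a predictor $\hat f$ such that, with probability at least $0.9$,
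\[
\|\hat f(\gamma Z)-f(\gamma Z)\|_2\le\varepsilon\quad\text{for every }\gamma\in(0,1].
\]
The algorithm uses only examples with $\gamma\le\gamma_*$, and $\hat f$ can be evaluated in polynomial time.
\end{theorem}
\begin{proof}
In this proof, $C_1$, $C_2$ and the implied constants depend only on $L$ and $B$. Put $\rho:=1/(6B\sqrt L)$ and $\psi(t):=(4\rho/\pi)\,\mathrm{artanh}\,t$. The function $\psi$ maps the unit disc into the strip $|\mathrm{Im}\,\zeta|<\rho$, and it maps some interval $[0,t_0]$, with $t_0<1$, onto $[0,1]$. Fix $t_1\in(t_0,1)$, and let
\[
\Omega:=\{|\zeta|\le\rho\}\cup\psi(\{|t|\le t_1\}).
\]
On $\Omega$, we have $|\mathrm{Im}\,\zeta|\le\rho$ and $|\zeta|\le C_2$, with $C_2\ge1$. Since $4L\rho^2=1/(9B^2)$, regularity gives
\[
|\phi_j(\zeta v+b_j)|^4=O\big(e^{v^2/(4B^2)}\big)\qquad(\zeta\in\Omega,\ v\in\R).
\]
The even moments of $\ip{w_j}{Z}$ are at most those of a centered Gaussian with variance $B^2$. Hence
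\begin{equation}\label{eq:analytic}
\|f(\zeta Z)\|_4\le C_1A\quad(\zeta\in\Omega),\qquad\|f_a(Z)\|_4\le C_1A\rho^{-a},
\end{equation}
where the second bound follows from the first by Cauchy's formula.

We first express the large scales through the homogeneous parts. Let $\beta_{a,m}$ be the coefficient of $t^m$ in $\psi(t)^a$. It vanishes for $m<a$, and $|\beta_{a,m}|\le C_2^at_1^{-m}$. The coefficient of $t^m$ in $f(\psi(t)Z)$ is $\sum_{a\le m}\beta_{a,m}f_a(Z)$. By \eqref{eq:analytic}, its $L^2$ norm is at most $C_1At_1^{-m}$. Truncating this series at a suitable $M=O(\log(2A/\varepsilon))$, we obtain for all $\gamma\in[0,1]$
\begin{equation}\label{eq:continue}
\Big\|f(\gamma Z)-\sum_{a=0}^M\omega_a(\gamma)f_a(Z)\Big\|_2\le\frac\varepsilon2,\qquad
\omega_a(\gamma):=\sum_{m=a}^M\beta_{a,m}\,\psi^{-1}(\gamma)^m.
\end{equation}
The weights do not depend on $f$, and $|\omega_a(\gamma)|\le(M+1)C_2^M$.

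We now learn the homogeneous parts. Put $\gamma_*:=8^{-C_0}\rho$ and $A':=(C_1+1)A$. Choose $d\ge M$, with $d=O(\log(2nkA/\varepsilon))$, so that
\[
nk(d+1)\le2^d,\qquad(M+1)(C_2/\gamma_*)^MA'2^{-d}\le\varepsilon/2.
\]
The pairs $(X/\gamma_*,Y)$ are multiscale examples of $x\mapsto f(\gamma_*x)$, with scale density at least $\gamma_*q_0$ on $[1/2,1]$. On this range, the conditional $L^4$ norm of the labels is at most $A'$. The Taylor polynomial $p:=\sum_{a\le d}\gamma_*^af_a$ has $\dim\partial p\le k(d+1)$, by Example \ref{ex:dim}. With accuracy $A'2^{-d}$, the parameter of Theorem \ref{thm:main} is $K\le8^d$. By \eqref{eq:analytic}, for $\gamma\le1$,
\[
\|f(\gamma_*\gamma Z)-p(\gamma Z)\|_4\le C_1A\sum_{a>d}8^{-C_0a}\le A'K^{-C_0}.
\]
So Theorem \ref{thm:main} returns $h$ with $\sum_a\|h_a(Z)-\gamma_*^af_a(Z)\|_2\le A'2^{-d}$. Define
\[
\hat f(\gamma Z):=\sum_{a=0}^M\omega_a(\gamma)\,\gamma_*^{-a}h_a(Z).
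\]
By \eqref{eq:continue} and the choice of $d$, its error is at most $\varepsilon$ at every scale.
\end{proof}

For the power law $q(\gamma)\propto\gamma^{-\alpha}$ on $[\gamma_0,1]$, with $\alpha$ fixed and $\gamma_0\le\gamma_*/2$, the factor $1/q_0$ is at most polynomial in $1/\gamma_0$.

\section{The Necessity of Many Scales}\label{sec:lower}
A statistical query of tolerance $\tau$ is a function $Q:\R^n\times\R\to[-1,1]$, answered by any number within $\tau$ of $\E Q(X,Y)$. In this section, the law of $\gamma$ is a fixed probability measure on $(0,1]$, with or without a density, and the label noise is standard Gaussian.

\begin{lemma}[Moment Matching]\label{lem:match}
Let $\Gamma\subset(0,1]$ be finite, and let $J,m\ge2$. There are even polynomials $P_n$ of bounded degree, converging to a nonconstant polynomial, such that for all large $n$,
\[
\Cov\big(P_n(\gamma Z_1)^j,\,Z_1^i\big)=0\qquad(\gamma\in\Gamma,\ 1\le j\le J,\ 1\le i\le m).
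\]
\end{lemma}
\begin{proof}
For odd $i$, the equations hold by symmetry. For even $i\in[2,m]$, let $\kappa_{\gamma,i}(v)$ be $\mathrm{He}_i(v/\gamma)$ times the density of $N(0,\gamma^2)$. These functions are even, analytic and linearly independent, and their integrals vanish. They are bounded by a multiple of the density of $\nu:=N(0,4)$. Hence
\[
\Lambda(P):=\Big(\int P(v)^j\kappa_{\gamma,i}(v)\,\mathrm dv\Big)_{\gamma,i,j}
\]
is a smooth map on the even functions in $L^J(\nu)$.

By Lyapunov's convexity theorem, $\R$ can be partitioned into symmetric sets $E_1,\dots,E_J$ of positive measure, on each of which every $\kappa_{\gamma,i}$ has integral zero. Let $P^\circ:=l$ on $E_l$. Then $\Lambda(P^\circ)=0$.

The derivative of $\Lambda$ at $P^\circ$ is onto. Otherwise, some nontrivial combination $\sum c_{\gamma,i,j}(P^\circ)^{j-1}\kappa_{\gamma,i}$ vanishes almost everywhere. Restricting to $E_l$ and using analyticity gives $\sum_jc_{\gamma,i,j}l^{j-1}=0$ for all $\gamma$, $i$ and $l$. This is impossible, since the Vandermonde matrix is invertible.

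Even polynomials are dense in our space. So the derivative is bijective on some finite-dimensional space $\V$ of even polynomials. By the implicit function theorem, an even polynomial close to $P^\circ$ can be corrected by a small element of $\V$ to a zero $P$ of $\Lambda$. If it is close enough, $P$ is nonconstant and the derivative at $P$ is still bijective on $\V$.

The system $\Lambda(P)=0$ is linearly equivalent to the required system with a standard Gaussian in place of $Z_1$. On $P+\V$, that system involves finitely many moments, and the moments of $Z_1$ converge to the Gaussian ones. A second application of the implicit function theorem gives $P_n\in P+\V$ with $P_n\to P$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix an integer $t\ge2$. In each case below, for all large $n$, no algorithm making at most $n^t$ statistical queries of tolerance $n^{-t}$ learns every target to $L^2$ error $n^{-2}$ with probability $1/2$.
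\begin{enumerate}[(a)]
\item The law of $\gamma$ has finite support. The targets are the networks of Theorem \ref{thm:net} with $B=1$, a given regular activation $\phi$ that is not a polynomial, and suitable constants $k$ and $A$ independent of $n$.
\item The law of $\gamma$ is arbitrary. The targets are forms of a suitable constant degree that are polynomials, with bounded coefficients, in $\ip{w}{x}$ and $|x|^2/n$, where $|w|=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Implied constants do not depend on $n$. Apply Lemma \ref{lem:match} with $J=t$ and $m=4t+2$. Take $\Gamma$ to be the support of $\gamma$ in case (a), and $\Gamma=\{1\}$ in case (b). Let $d$ be an even bound on the degree of $P_n$. For a unit vector $w$, define
\[
f_w(\gamma Z):=\begin{cases}n^{-1}P_n(\gamma\ip{w}{Z})&\text{in case (a)},\\ n^{-1}\gamma^dP_n(\ip{w}{Z})&\text{in case (b)}.\end{cases}
\]
In case (b), $f_w$ is a target, because $P_n$ is even and $\gamma^2=|x|^2/n$.

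In case (a), $f_w$ is within $O(n^{-t-1})$ of a target in $L^2$. To see this, choose $b\in[0,1]$ at which no derivative of $\phi$, of any order $a\ge0$, vanishes. Put $k:=(t+1)d$ and $s:=n^{-1/d}$. Choose $c_1,\dots,c_k$ so that $\sum_lc_l\phi(slv/k+b)$ and $n^{-1}P_n(v)$ have the same Taylor coefficients in $v$ below degree $k$. This is a fixed Vandermonde system. Its right side is bounded, since $ns^a\ge1$ for $a\le d$. So $c_l=O(1)$, and the remainder is $O(s^k|v|^ke^{L|v|})$, which proves the claim. Because the noise is Gaussian, replacing $f_w$ by this network changes the mean of any query by $O(n^{-t-1})$.

Let $w$ be uniformly random. For fixed $\gamma$ and $j\le t$, the function $(nf_w(\gamma Z))^j$ minus its mean has bounded $L^2$ norm. By Lemma \ref{lem:match}, it is a sum of zonal harmonics with pole $w$ and degrees above $m$. The spaces of spherical harmonics of these degrees have dimension $\Omega(n^{m+1})$. The Funk--Hecke formula therefore gives, for every function $g$,
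\begin{equation}\label{eq:funk}
\E_w\Cov\big(g(Z),(nf_w(\gamma Z))^j\big)^2=O(n^{-m-1})\,\|g(Z)\|_2^2.
\end{equation}
After averaging over the noise, a query $Q$ is a smooth function of the label mean, with bounded derivatives. Taylor's formula gives
\[
\E Q(X,Y)=\sum_{j=0}^t\E\big[Q_j(X)f_w(X)^j\big]+O(n^{-t-1}),
\]
where the functions $Q_j=O(1)$ do not depend on $w$. Consider the answer
\[
\sum_{j=0}^t\E\Big[\E[Q_j(X)|\gamma]\;\E[f_w(X)^j|\gamma]\Big],
\]
which does not depend on $w$ either. By \eqref{eq:funk} and Chebyshev's inequality, it is within $n^{-t}$ of the truth, except with probability $O(n^{2t-m-1})$ over $w$.

Fix the randomness of the algorithm and give it these answers. With probability $1-o(1)$, all $n^t$ answers are valid, and the output is a function $h$ that does not depend on $w$. On the other hand, for independent $w$ and $w'$, we have $\|f_w(X)-f_{w'}(X)\|_2=\Omega(1/n)$ with probability $1-o(1)$. This follows from \eqref{eq:funk} with $j=1$, because the limit of $P_n$ is nonconstant. Hence a fixed $h$ is within $n^{-2}$ of the target with probability $o(1)$.
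\end{proof}

Since $t$ is arbitrary, part (a) excludes any bound polynomial in $n$, $k$, $A$ and $1/\varepsilon$ for finitely many scales. The targets in part (b) have arithmetic circuits of size $O(n)$. So, for statistical query algorithms, the derivative dimension in Theorem \ref{thm:main} cannot be replaced by circuit size.

\section{Conclusions}\label{sec:concl}
We showed that multiscale data can change the computational complexity of learning. Variation in scale turns the target into a homogeneous polynomial, and the trace ladder learns such a polynomial whenever its partial derivatives span few dimensions. As a result, two-layer networks with regular activations and bounded weights are learnable in polynomial time, with arbitrary signs and from small examples alone. With any fixed finite set of scales, the same task is hard for statistical query algorithms.

The guarantees have limits. The input law is rotation invariant, the noise has constant variance, and the predictor is not itself a two-layer network. The polynomial exponents are large, and for networks they depend on the bound on the weights. ReLU and $\tanh$ are not regular in our sense. It remains open whether arbitrary two-layer $\tanh$ networks can be learned in polynomial time from multiscale data, and whether a gradient method can take the place of the trace ladder.

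\end{document}
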